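\documentclass[letter]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Asymptotic Upload Cost of Multi-Message Private Information Retrieval at Rate $1-1/N$ with $N=DL+1$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user downloads $D$ of $K$ messages from $N$ replicated, non-colluding servers, and no server may learn which ones. For $N=DL+1$, Wang, Heidarzadeh, and Sprintson showed that $L$ subpackets per message suffice for a rate above $1-1/N$, and for capacity when $D$ divides $K$. One purpose of their scheme is to keep the meta-data small. We ask how small the queries can be.

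For fixed $D$ and $N=DL+1$, we show that the least total entropy of the queries, over one-round zero-error protocols of rate at least $1-1/N$, is $NK\,H(\nu)-O(\log K)$ bits. Here $\nu$ is the distribution on $\{0,\dots,L\}$ with cumulative probabilities $((Dl+1)/N)^{1/D}$. The same formula holds for capacity-achieving protocols when $D$ divides $K$. The lower bound covers nonlinear protocols and all message lengths. Up to $o(K)$ bits, it still holds if the rate falls short of $1-1/N$ by $o(K^{-2})$.

The upper bound comes from an explicit scheme with $L$ subpackets per message. It works over every finite field and uses only additions and subtractions. For $D,L\geq2$, it requests the subpackets of a message with unequal probabilities.
\end{abstract}

\section{Introduction}
\emph{Private Information Retrieval (PIR)}~\cite{CGKS1995} lets a user read from a replicated database while hiding the requested index from each server. Communication is spent in two directions: queries are uploaded and answers are downloaded. For a single requested message, Sun and Jafar~\cite{SJ2017} found the capacity, that is, the best download rate. With $N$ servers, it decreases to $1-1/N$ as the number $K$ of messages grows.

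\emph{Multi-message PIR (MPIR)}, in which $D$ messages are requested together, was introduced by Banawan and Ulukus~\cite{BU2018}. They found the capacity when $D\geq K/2$ and when $D\mid K$. Later work has mostly concerned the rate and the subpacketization~\cite{WHS2022,WHS2025,HWS2025,H2026,IH2026}. The closest work to ours is that of Wang, Heidarzadeh, and Sprintson~\cite{WHS2025}, which extends~\cite{WHS2022}. For $N=DL+1$, their scheme cuts each message into only $L$ subpackets and attains capacity whenever $D\mid K$. A stated benefit is the reduction of meta-data. Each query names a set of messages, together with one subpacket index and one coefficient for each of them. How far this description can be shortened, by any protocol of comparable rate, is not addressed there.

For $D=1$, the question has been studied. Tian, Sun, and Chen~\cite{TSC2019} attained capacity with $N(K-1)\log N$ uploaded bits, and proved this optimal among capacity-achieving decomposable codes, a class that contains the linear ones. Sun and Jafar~\cite{SJ2020} obtained the same value for all capacity-achieving codes under a maximum-download measure. Both converses count distinct queries and require the rate to equal the capacity exactly. Some assumption on the rate is necessary, because for $N\geq3$ the rate $1-2/N$ is possible with $O(\sqrt K)$ upload~\cite{FIKW2022}. For $D\geq2$, it was noted in~\cite{HWS2025} that coefficients in $\{0,1\}$ shorten the queries, but we know of no result that identifies the optimal upload.

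In this work, we determine the optimal query entropy at rates of at least $1-1/N$, for every fixed $D$ and $N=DL+1$, up to an additive $O(\log K)$. The cost per message and per server is the entropy of an explicit distribution $\nu$, which is uniform only for $D=1$. We attain it with a scheme that keeps the subpacketization $L$ of~\cite{WHS2025}, achieves capacity when $D\mid K$, and needs neither random coefficients nor a nonbinary field. The converse assumes nothing about the form of the queries or answers, and it tolerates a polynomially small loss in rate. It therefore also applies to capacity-achieving protocols in the cases where the capacity is unknown.

\section{Problem Setup}
Unless written $\ln$, logarithms are to base $2$. We write $[i]=\{1,\dots,i\}$, $C_{n,k}=\binom nk$, and $(a)_+=\max\{a,0\}$.

The model is that of~\cite{WHS2025}, without the restriction to linear protocols. The messages $X_1,\dots,X_K$ are independent and uniform on $\mathbb{F}_q^m$, so each has $B=m\log q$ bits. All of them are held by each of $N\geq 2$ servers. For $S\subseteq[K]$, let $X_S=(X_k)_{k\in S}$. A \emph{demand} is a $D$-subset $W$ of $[K]$.

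For each demand $W$, a \emph{protocol} specifies the joint distribution of discrete queries $Q_1^{[W]},\dots,Q_N^{[W]}$, which are independent of the messages. Server $n$ replies with an answer $A_n^{[W]}$ determined by its query and the messages. There are two requirements.
\begin{itemize}
\item \emph{Privacy:} for each $n$, the distribution of $Q_n^{[W]}$ is the same for all $W$.
\item \emph{Recoverability:} $X_W$ is determined by $W$, the $N$ queries, and the $N$ answers.
\end{itemize}
Thus all protocols have one round and zero error. A protocol is \emph{linear with subpacketization $L$} if each message is cut into $L$ equal subpackets and each answer consists of linear combinations of subpackets.

The \emph{rate} and the \emph{upload cost} are
\[
R=\frac{DB}{\sum_{n=1}^N H(A_n^{[W]}\mid Q_n^{[W]})},\qquad
U=\sum_{n=1}^N H(Q_n^{[W]}).
\]
By privacy, neither depends on $W$. Up to one bit per server, $U$ is the least expected total length of prefix-free encodings of the queries. We also consider the \emph{fixed-length upload cost} of~\cite{TSC2019},
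\[
U_{\max}=\sum_{n=1}^N\log|\cQ_n|\geq U,
\]
where $\cQ_n$ is the support of $Q_n^{[W]}$.

The \emph{capacity} is the supremum of $R$ over all protocols and message lengths. When $D\mid K$, it equals $(1-1/N)/(1-N^{-K/D})$~\cite{BU2018}.

\section{Main Results}
Throughout, $D,L\geq1$, $N=DL+1$, and $K\geq D$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $D$ and $L$. Define
\begin{equation}\label{eq:F}
F_l:=\left(\frac{Dl+1}{N}\right)^{1/D},\qquad 0\leq l\leq L.
\end{equation}
Let $\nu_0:=F_0$, and $\nu_l:=F_l-F_{l-1}$ for $l\in[L]$. Since $F_L=1$, this is a probability distribution on $\{0,\dots,L\}$. Its entropy is
\[
H(\nu)=\sum_{l=0}^L\nu_l\log\frac1{\nu_l}.
\]

\begin{theorem}\label{thm:1}
Let $N=DL+1$ and $L\mid m$. Over every finite field there is a linear MPIR protocol, with subpacketization $L$ and coefficients in $\{0,1\}$, for which
\begin{equation}\label{eq:ach}
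R=\frac{1-1/N}{1-N^{-K/D}}\quad\text{and}\quad U=NK\,H(\nu).
\end{equation}
\end{theorem}

As in~\cite{TSC2019}, a query lists one index in $\{0,\dots,L\}$ per message, and the answer is the sum of the listed subpackets, with $0$ meaning ``omit''. As in~\cite{WHS2022,WHS2025}, all $N$ answers share the same undesired part.

This format suggests~\eqref{eq:F}. The answers whose $D$ demand indices are all at most $l$ lie in a space of dimension at most $Dl+1$. To avoid redundancy, at most $Dl+1$ servers should receive such a query. If the indices are i.i.d., each is therefore at most $l$ with probability at most $F_l$. Our scheme meets all of these constraints with equality. The next theorem shows that no other format improves the leading term.

\begin{theorem}\label{thm:2}
Let $N=DL+1$. There is a constant $c=c(D,L)$ such that, for all $K$, $q$, $m$, and $\eta\in[1/K,1]$, every MPIR protocol, linear or not, with
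\[
R\geq1-\frac1N-\frac{\eta^{2D}}{K^2}
\]
satisfies
\begin{equation}\label{eq:conv}
U\geq NK\,H(\nu)-cK\eta\log\frac2\eta .
\end{equation}
\end{theorem}

In particular, a rate of $1-1/N-o(K^{-2})$ forces $U\geq NK\,H(\nu)-o(K)$. The proof assigns to each query of an arbitrary protocol a list of labels that behave like subpacket indices. It then replaces the dimension count above by an entropy inequality.

Theorem~\ref{thm:1} and the case $\eta=1/K$ of Theorem~\ref{thm:2} give the following.

\begin{corollary}\label{cor:1}
Let $N=DL+1$ and $L\mid m$. The infimum $U^*$ of the upload cost over all protocols of rate at least $1-1/N$ satisfies
\[
NK\,H(\nu)-c\log(2K)\leq U^*\leq NK\,H(\nu).
\]
If $D\mid K$, the same bounds hold for the infimum over all capacity-achieving protocols.
\end{corollary}

If a polynomially small loss in rate is allowed, the same constant governs fixed-length queries.

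\begin{theorem}\label{thm:3}
Fix $D$, $L$, and $\kappa>2$, and let $N=DL+1$ and $L\mid m$. As $K\to\infty$, the minimum of $U_{\max}$ over all protocols of rate at least $1-1/N-K^{-\kappa}$ is $NK\,H(\nu)+o(K)$.
\end{theorem}

\begin{remark}\label{rem:1}\normalfont
For $D=1$, we have $H(\nu)=\log N$, in agreement with~\cite{TSC2019,SJ2020}. In general, $\nu$ is a quantization of the density $x^{1/D-1}/D$ on $(0,1]$, in which all cells but the first have width $D/N$. For fixed $D$ and $L\to\infty$, this gives
\[
H(\nu)=\log L-(D-1-\ln D)\log e+o(1).
\]
\end{remark}

\begin{remark}\label{rem:2}\normalfont
Let $\theta=1-N^{-1/D}$, and let $h$ be the binary entropy function. For fixed $q\geq3$, the scheme of~\cite{WHS2025}, with uniformly chosen coefficients, has upload cost
\begin{equation}\label{eq:old}
NK\big(h(\theta)+\theta\log L+\theta\log(q-1)\big)+O(\sqrt K),
\end{equation}
where the constant may also depend on $q$.

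To see this, note that the matrix $\mathrm M$ of~\cite{WHS2025} is nonnegative and irreducible, with Perron root $\lambda=(1-\theta)/\theta$. A positive left eigenvector shows that the entries of $\mathrm M^i$ are $O(\lambda^i)$ and that their normalizers $g_j$ are $\Omega((1+\lambda)^K)$. By the formulas in their privacy proof, a query therefore involves a given set $S$ of messages with probability $O(\theta^{|S|}(1-\theta)^{K-|S|})$. Hence $S$ has bounded divergence from the i.i.d.\ law, and $\E|S|=\theta K+O(\sqrt K)$. Given $S$, the indices and coefficients are independent and uniform, and~\eqref{eq:old} follows.

Since $\nu_0=1-\theta$, we have $H(\nu)\leq h(\theta)+\theta\log L$, with strict inequality for $D,L\geq2$. So the fraction of messages that~\cite{WHS2025} includes in a query is the same as in our scheme. The saving comes from dropping the coefficients and choosing the indices nonuniformly. Table~\ref{tab:1} gives some values.
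\end{remark}

\begin{table}[t]
\centering
\caption{Uploaded bits per message and per server as $K\to\infty$.}
\label{tab:1}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(D,L)$ & $D$ runs & \cite{WHS2025}, & \cite{WHS2025}, not counting & Optimum\\
 & of \cite{TSC2019} & $q=3$ & coefficients & $H(\nu)$\\
\hline
$(2,1)$ & 3.17 & 1.41 & 0.98 & 0.98\\
$(2,2)$ & 4.64 & 2.10 & 1.54 & 1.53\\
$(4,4)$ & 16.35 & 2.52 & 2.01 & 1.91\\
$(8,8)$ & 48.18 & 2.60 & 2.19 & 1.96\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:3}\normalfont
Our results leave three cases open. First, when $D\nmid K$, the rate in~\eqref{eq:ach} can be lower than that of~\cite{WHS2025}, by $O(N^{-K/D})$. Theorem~\ref{thm:2} applies at such higher rates, but we do not show that it is tight there. Second, we do not determine $U_{\max}$ at exact capacity. Third, the proof of Theorem~\ref{thm:2} works for every $N\geq2$, with $L=\lceil(N-1)/D\rceil$ and $F_L$ replaced by $1$, but we match it only when $D\mid N-1$.
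\end{remark}

\section{Proof of Theorem~\ref{thm:1}}

\subsection{Proposed Scheme}
Cut $X_k$ into subpackets $X_{k,1},\dots,X_{k,L}$, in a fixed public order, and set $X_{k,0}:=0$. A query is a vector $v\in\{0,\dots,L\}^K$, and its answer is $\sum_kX_{k,v(k)}$. The answer to $v=0$ is known to be zero and is not transmitted.

For $l\in[L]$ and $i\in[D]$, define
\begin{equation}\label{eq:P}
P_{l,i}:=\frac ND\,C_{D,i}\,\nu_l^{\,i}\,F_{l-1}^{D-i}.
\end{equation}
By the binomial theorem, $\sum_iP_{l,i}=\frac ND(F_l^D-F_{l-1}^D)=1$. The scheme relies on the following fact, which is proved in the next subsection.

\begin{lemma}\label{lem:dom}
For all $l\in[L]$ and $j\in[D]$, we have $\sum_{i=1}^jP_{l,i}\geq j/D$.
\end{lemma}

All random choices below are independent.

{\bf Step 1:} The user lists $W$ in a uniformly random order $w_1,\dots,w_D$, and draws $t_k\sim\nu$ for each $k\notin W$. The user then forms vectors $v_1,\dots,v_N$, all of which have the entry $t_k$ at each position $k\notin W$.

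The vector $v_1$ is zero on $W$. For $l\in[L]$ and $j\in[D]$, the entries of $v_{(l-1)D+j+1}$ on $W$ are chosen as follows.
\begin{itemize}
\item Draw $u$ uniformly from the interval $(\frac{j-1}D,\frac jD]$. Let $i$ be the least index with $P_{l,1}+\dots+P_{l,i}\geq u$. By Lemma~\ref{lem:dom}, $i\leq j$.
\item Put the value $l$ at the $i$ positions $w_{j-i+1},\dots,w_j$.
\item At each other position of $W$, put a random value $l'\in\{0,\dots,l-1\}$, chosen with probability $\nu_{l'}/F_{l-1}$.
\end{itemize}
We call the $D$ vectors with a given $l$ the \emph{$l$th layer}.

{\bf Step 2:} The $N$ vectors are assigned to the $N$ servers by a uniformly random bijection. Let $Y_n$ be the answer to $v_n$.

{\bf Step 3:} Taking the pairs $(l,j)$ in lexicographic order, the user obtains $X_{w_j,l}$ from $Y_{(l-1)D+j+1}-Y_1$ by subtracting subpackets that are already known.

\subsection{Proof of Lemma~\ref{lem:dom}}
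The case $D=1$ is trivial, so let $D\geq2$. Put $a=D(l-1)+1\geq1$. Then $NF_{l-1}^D=a$ and $F_l/F_{l-1}=(1+D/a)^{1/D}$. Using $e^x-1\geq x$ and $(1+D/a)^a\geq1+D$, we get
\begin{align*}
P_{l,1}&=a\big((1+D/a)^{1/D}-1\big)\\
&\geq\frac aD\ln\Big(1+\frac Da\Big)\geq\frac{\ln(1+D)}D>\frac1D .
\end{align*}
The ratio $P_{l,i+1}/P_{l,i}$ decreases with $i$, so the sequence $(P_{l,i})_i$ is unimodal. Hence the indices $i$ with $P_{l,i}\geq1/D$ form an initial segment of $[D]$. The partial sums of $P_{l,i}-1/D$ thus rise and then fall. They end at $0$, so all of them are nonnegative. \hfill$\square$

\subsection{Proofs of Recoverability and Privacy}
The undesired messages cancel in $Y_{(l-1)D+j+1}-Y_1$. What remains is $X_{w_j,l}$, plus terms $X_{w_{j'},l}$ with $j'<j$, plus terms $X_{w,l'}$ with $w\in W$ and $l'<l$. These additional terms are zero or are decoded earlier, so Step~3 succeeds.

For privacy, we show that each query has distribution $\nu^{\otimes K}$, whatever $W$ is. A server receives $v_n$ for a uniformly random $n$. The entries outside $W$ are i.i.d.\ with law $\nu$ and are independent of the entries on $W$. It remains to compute the probability of a pattern $x\in\{0,\dots,L\}^W$.

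The pattern $x=0$ occurs only for $n=1$. Its probability is $1/N=\nu_0^D$.

Otherwise, let $l\geq1$ be the largest entry of $x$, and suppose that it occurs $i$ times. The pattern can arise only in the $l$th layer, which is selected with probability $D/N$. Given this layer, $j$ is uniform on $[D]$, so $u$ is uniform on $(0,1]$. Hence the value $l$ is written exactly $i$ times with probability $P_{l,i}$. Its positions form a uniformly random $i$-subset of $W$, because the order of $W$ is uniform and independent of $(j,u)$. The probability of $x$ is therefore
\[
\frac DN\cdot\frac{P_{l,i}}{C_{D,i}}\prod_{w:\,x_w<l}\frac{\nu_{x_w}}{F_{l-1}}
\stackrel{\eqref{eq:P}}{=}\prod_{w\in W}\nu_{x_w},
\]
as required.

\subsection{Proof of Rate and Upload Cost}
Each query has entropy $K\,H(\nu)$, so $U=NK\,H(\nu)$. A query is zero with probability $\nu_0^K=N^{-K/D}$. Any other query has an answer of entropy $B/L$. Hence
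\[
R=\frac{DL}{N(1-N^{-K/D})}=\frac{1-1/N}{1-N^{-K/D}},
\]
which proves Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}
Put $\varepsilon=\eta^{2D}/K^2$, so that $K^{-2D-2}\leq\varepsilon\leq K^{-2}$. Since $U\geq0$ and $K\eta\log(2/\eta)\geq1$, we may assume that $K$ exceeds any constant depending on $D$ and $L$. We may also assume that $U\leq NK\,H(\nu)$.

Regard the server's index as part of its query, and let $\cQ$ be the disjoint union of $\cQ_1,\dots,\cQ_N$. Let $Q$ be the query of a uniformly random server, chosen independently of everything else. By privacy, the distribution $\mu$ of $Q$ does not depend on the demand, and
\begin{equation}\label{eq:HQ}
H(Q)=\log N+U/N=O(K).
\end{equation}
Our task is to bound $H(Q)$ from below.

For a fixed $x\in\cQ$, let $A(x)$ be the answer to $x$, which is a function of the messages. For $S\subseteq[K]$, write
\[
H_S(\cdot):=\tfrac1B\,H(\,\cdot\mid X_{[K]\setminus S}).
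\]
This is the normalized entropy when only the messages in $S$ are unknown. Define $H_S(\cdot\mid\cdot)$ and the mutual information $I_S(\cdot\,;\cdot)$ in the same way. Both $H_S(\cdot)$ and $H_S(\cdot\mid\cdot)$ are nondecreasing in $S$.

A \emph{$W$-tuple} is a tuple $(x_1,\dots,x_N)$ of queries that has positive probability under the demand $W$. For a fixed tuple, we abbreviate $A_n=A(x_n)$, and $A_{\cN}=(A_n)_{n\in\cN}$ for $\cN\subseteq[N]$. Since the queries are independent of the messages, recoverability makes $X_W$ a function of $A_{[N]}$. Thus, for every $W$-tuple and every $S\supseteq W$,
\begin{equation}\label{eq:dec}
H_S(A_{[N]})=D+H_{S\setminus W}(A_{[N]}).
\end{equation}

\subsection{Consequences of a High Rate}
We begin with the recursion behind the capacity converses of~\cite{SJ2017,BU2018}. Let
\[
\phi(S):=N\sum_{x\in\cQ}\mu(x)H_S(A(x)).
\]
Under every demand, $\phi(S)$ is the expectation of $\sum_nH_S(A_n)$ over the tuple. By~\eqref{eq:dec},
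\[
\phi(S)\geq D+\phi(S\setminus W)/N
\]
for every $D$-subset $W$ of $S$.

Let $r=\lceil\log_N(1/\varepsilon)\rceil=O(\log K)$. Set $K'=K-rD$ and $G=[K]\setminus[K']$, and let $\Phi=DN/(N-1)$. Applying the recursion $r$ times gives $\phi(G)\geq\Phi(1-N^{-r})$. Also, $\phi([K])=D/R$. Hence
\begin{equation}\label{eq:phi}
\Phi-O(\varepsilon)\leq\phi(G)\leq\phi([K])\leq\Phi+O(\varepsilon).
\end{equation}

From now on, we consider only demands $W\subseteq[K']$. For a $W$-tuple, define
\begin{align*}
a&:=\frac1N\sum_nH_G(A_n),\\
\xi&:=\sum_nH_{[K]}(A_n)-D-a,\\
\zeta&:=\sum_n\big(H_{[K]}(A_n)-H_G(A_n)\big).
\end{align*}

\begin{lemma}\label{lem:slack}
Under each demand $W\subseteq[K']$, we have $\xi,\zeta\geq0$ and $\E(\xi+\zeta)=O(\varepsilon)$. Moreover, every $W$-tuple satisfies
\begin{align}
\sum_nH_{[K]\setminus W}(A_{[N]}\mid A_n)&\leq N\xi,\label{eq:align}\\
\max_nH_{[K]}(A_n)&\leq\frac D{N-1}+2\xi+\zeta.\label{eq:size}
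\end{align}
\end{lemma}

\begin{proof}
Each term of $\zeta$ is nonnegative. Since $G\subseteq[K]\setminus W$, equation~\eqref{eq:dec} gives, for each $n$,
\begin{align}
H_G(A_n)&\leq H_{[K]\setminus W}(A_n)\leq H_{[K]\setminus W}(A_{[N]})\nonumber\\
&=H_{[K]}(A_{[N]})-D\leq a+\xi.\label{eq:chain}
\end{align}
Averaging over $n$ shows that $\xi\geq0$. We have $\E\xi=\phi([K])-D-\phi(G)/N$ and $\E\zeta=\phi([K])-\phi(G)$. Both are $O(\varepsilon)$ by~\eqref{eq:phi}, because $\Phi=D+\Phi/N$.

By~\eqref{eq:chain}, the $n$th term in~\eqref{eq:align} is at most $a+\xi-H_G(A_n)$. Summing over $n$ proves~\eqref{eq:align}.

Finally, $Na\leq\sum_nH_{[K]}(A_n)=D+a+\xi$, so $a\leq D/(N-1)+\xi$. Together with
\[
H_{[K]}(A_n)\leq H_G(A_n)+\zeta\leq a+\xi+\zeta,
\]
this proves~\eqref{eq:size}.
\end{proof}

\subsection{Assigning Labels to Queries}
For $k\in[K']$ and $x,y\in\cQ$, define
\begin{align*}
d_k(x,y):={}&H_{G\cup\{k\}}(A(x)\mid A(y))\\
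&+H_{G\cup\{k\}}(A(y)\mid A(x)).
\end{align*}
This is a conditional form of Shannon's information distance~\cite{S1953}, and it is a pseudometric on $\cQ$. It is small when the two answers carry nearly the same information once all messages other than $X_k$ and $X_G$ are known.

We will cluster $\cQ$ under $d_k$ and use the cluster of a query as its $k$th label. The clustering uses a known technique, namely competing exponential clocks~\cite{BNS2013,MPX2013}, here with the exponential weights of~\cite{MT2007}. We include a proof of the form we need.

\begin{lemma}\label{lem:round}
Let $d$ be a pseudometric on $\cQ$ and let $b>0$. There is a random map $T:\cQ\to\cQ$ such that, for all $x,y\in\cQ$,
\begin{align*}
\E\,d(x,T(x))&\leq b\ln(1/\mu(x)),\\
\Prob(T(x)\neq T(y))&\leq2d(x,y)/b.
\end{align*}
\end{lemma}

\begin{proof}
Let $\omega_x(z)=\mu(z)e^{-d(x,z)/b}$ and $\Omega_x=\sum_z\omega_x(z)$, so that $\mu(x)\leq\Omega_x\leq1$. Take independent exponential random variables $(E_z)_{z\in\cQ}$ of mean $1$, and let $T(x)$ be the $z$ that minimizes $E_z/\omega_x(z)$. Since $\Omega_x$ is finite, the minimizer almost surely exists and is unique. It equals $z$ with probability $\omega_x(z)/\Omega_x$. Hence
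\[
\E\,e^{d(x,T(x))/b}=1/\Omega_x\leq1/\mu(x),
\]
and Jensen's inequality gives the first claim.

Put $\sigma=e^{-d(x,y)/b}$. By the triangle inequality, $\sigma\leq\omega_y(z)/\omega_x(z)\leq1/\sigma$ for all $z$. Thus $T(x)=T(y)=z$ whenever
\[
\frac{E_z}{\sigma^2\omega_x(z)}<\frac{E_{z'}}{\omega_x(z')}\quad\text{for all }z'\neq z.
\]
This event has probability
\[
\frac{\sigma^2\omega_x(z)}{\sigma^2\omega_x(z)+\Omega_x-\omega_x(z)}\geq\frac{\sigma^2\omega_x(z)}{\Omega_x}.
\]
Summing over $z$ gives $\Prob(T(x)=T(y))\geq\sigma^2\geq1-2d(x,y)/b$.
\end{proof}

Given maps $T_1,\dots,T_{K'}$ on $\cQ$, call a $W$-tuple \emph{good} if it has the following two properties.
\begin{itemize}
\item[(i)] For every $k\in[K']\setminus W$, we have $T_k(x_1)=\dots=T_k(x_N)$.
\item[(ii)] For every nonempty $\cN\subseteq[N]$,
\[
|\cN|-1\leq\sum_{w\in W}\big(|\{T_w(x_n):n\in\cN\}|-1\big).
\]
\end{itemize}
Property (i) says that the queries agree outside the demand. Property (ii) takes the place of the dimension count for linear schemes.

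\begin{lemma}\label{lem:good}
There are deterministic maps $T_1,\dots,T_{K'}:\cQ\to\cQ$ such that
\[
\sum_{W\subseteq[K']}\Prob_W(\text{the tuple is not good})=O((K\eta)^D),
\]
where the sum is over demands and $\Prob_W$ is the distribution of the tuple under the demand $W$.
\end{lemma}

\begin{proof}
Let $b=\eta^D/K$. For each $k$, draw $T_k$ by applying Lemma~\ref{lem:round} to $d_k$, independently of the queries. There are at most $K^D$ demands. It therefore suffices to show that, for each $W$, the tuple fails to be good with probability $O(\eta^D)$ over both the tuple and the maps. Some realization of the maps then has the stated property.

\emph{Property (i).} Let $k\in[K']\setminus W$. Then $G\cup\{k\}\subseteq[K]\setminus W$, so~\eqref{eq:align} gives $d_k(x_1,x_n)\leq N\xi$ for all $n$. By Lemmas~\ref{lem:slack} and~\ref{lem:round} and a union bound, (i) fails with probability $O(K\varepsilon/b)=O(\eta^D)$.

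\emph{Property (ii).} Define
\[
\rho_w:=\sum_nd_w(x_n,T_w(x_n)),\qquad\rho:=\sum_{w\in W}\rho_w.
\]
By Lemma~\ref{lem:round} and~\eqref{eq:HQ},
\[
\E\rho\leq DNb\,H(Q)\ln2=O(\eta^D).
\]

Now fix the tuple, the maps, and a nonempty $\cN\subseteq[N]$. Let $\tau_w=|\{T_w(x_n):n\in\cN\}|$ and $s=\max_nH_{[K]}(A_n)$. By recoverability,
\begin{align}
D&=I_{G\cup W}(X_W;A_{[N]})\nonumber\\
&\leq(N-|\cN|)s+I_{G\cup W}(X_W;A_{\cN})\nonumber\\
&\leq(N-|\cN|)s+\sum_{w\in W}I_{G\cup\{w\}}(X_w;A_{\cN}).\label{eq:info}
\end{align}
For the last step, expand by the chain rule over $w\in W$. Since the messages are independent, conditioning the term for $X_w$ on the remaining messages of $W\setminus\{w\}$ cannot decrease it.

Fix $w\in W$. For each of the $\tau_w$ labels, choose one server of $\cN$ with that label as its representative. Let $n_0$ be one of the representatives. Then
\[
I_{G\cup\{w\}}(X_w;A_{n_0})=H_{G\cup\{w\}}(A_{n_0})-H_G(A_{n_0})\leq\zeta.
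\]
The answer of each other representative has entropy at most $s$. Each remaining $n\in\cN$ shares its label with a representative $n'\neq n$, so the triangle inequality gives
\[
H_{G\cup\{w\}}(A_n\mid A_{n'})\leq d_w(x_n,x_{n'})\leq\rho_w.
\]
By the chain rule over the answers,
\[
I_{G\cup\{w\}}(X_w;A_{\cN})\leq\zeta+(\tau_w-1)s+N\rho_w.
\]
Substituting into~\eqref{eq:info}, we obtain
\[
D\leq\Big(N-|\cN|+\sum_{w\in W}(\tau_w-1)\Big)s+D\zeta+N\rho.
\]

If (ii) fails for $\cN$, the integer multiplying $s$ is at most $N-2$. Then~\eqref{eq:size} yields
\[
\frac D{N-1}\leq2N\xi+(N+D)\zeta+N\rho.
\]
The right side is nonnegative, does not depend on $\cN$, and has expectation $O(\varepsilon+\eta^D)=O(\eta^D)$. By Markov's inequality, (ii) fails with probability $O(\eta^D)$.
\end{proof}

\subsection{Entropy of the Labels}
Fix the maps of Lemma~\ref{lem:good}. We write $T_k$ also for the random variable $T_k(Q)$, and put $T_S=(T_k)_{k\in S}$. The joint distribution of these variables does not depend on the demand. They need not be independent or identically distributed.

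We first show that a distribution has entropy at least about $H(\nu)$ if its largest atoms nearly obey the bounds $F_l$.

\begin{lemma}\label{lem:maj}
Let $p_0\geq p_1\geq\cdots$ be the probabilities of a discrete distribution $p$, padded with zeros if necessary, and let $\bar p_l=p_0+\dots+p_l$. With $\gamma=H(\nu)/\nu_L$,
\[
H(p)\geq H(\nu)-\gamma\sum_{l=0}^{L-1}(\bar p_l-F_l)_+.
\]
\end{lemma}

\begin{proof}
The numbers $s_l=\min\{\log(1/p_l),\gamma\}$ are nondecreasing and lie in $[0,\gamma]$. Summation by parts gives
\begin{align*}
H(p)&\geq\sum_{l\geq0}p_l\,s_{\min\{l,L\}}
=s_L-\sum_{l<L}\bar p_l(s_{l+1}-s_l)\\
&\geq s_L-\sum_{l<L}F_l(s_{l+1}-s_l)-\gamma\sum_{l<L}(\bar p_l-F_l)_+\\
&=\sum_{l=0}^L\nu_ls_l-\gamma\sum_{l<L}(\bar p_l-F_l)_+.
\end{align*}
If $s_L=\gamma$, then $\sum_l\nu_ls_l\geq\nu_L\gamma=H(\nu)$. Otherwise, $s_l=\log(1/p_l)$ for all $l\leq L$, and $\sum_l\nu_ls_l\geq H(\nu)$ by Gibbs' inequality.
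\end{proof}

The next lemma uses all demands together to turn property (ii) into a bound on individual labels.

\begin{lemma}\label{lem:step}
For every $S\subseteq[K']$, with $Z=[K']\setminus S$,
\[
\sum_{k\in Z}H(T_k\mid T_S)\geq|Z|\,H(\nu)-O(K\eta).
\]
\end{lemma}

\begin{proof}
Fix $0\leq l<L$ and a value $t$ of $T_S$ that has positive probability. For $k\in Z$, let $\Lambda_k$ consist of $l+1$ most probable values of $T_k$ given $T_S=t$, or of all its values if there are fewer. Put
\[
\bar p_{k,l}(t):=\Prob(T_k\in\Lambda_k\mid T_S=t).
\]

For a demand $W\subseteq Z$, generate the tuple under $W$ and let $Q$ be a uniformly random entry of it. Let $\delta_W(t)$ be the conditional probability that the tuple is not good, given $T_S(Q)=t$. Put $\delta(t)=\sum_{W\subseteq Z}\delta_W(t)$. Since the distribution of $T_S$ is the same under all demands, Lemma~\ref{lem:good} gives
\begin{equation}\label{eq:delta}
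\E\,\delta(T_S)=O((K\eta)^D).
\end{equation}

Consider a good $W$-tuple. By (i), either all of its queries have $T_S(x_n)=t$ or none does. By (ii), at most $Dl+1$ of its queries satisfy $T_w(x_n)\in\Lambda_w$ for all $w\in W$. Since $(Dl+1)/N=F_l^D$, it follows that
\begin{equation}\label{eq:box}
\Prob(T_w\in\Lambda_w\ \forall w\in W\mid T_S=t)\leq F_l^D+\delta_W(t).
\end{equation}
The left side is computed under $\mu$. So these inequalities hold for all $W\subseteq Z$ under one common distribution.

Let $Z^+=\{k\in Z:\bar p_{k,l}(t)>F_l\}$, and let $V$ be the number of $k\in Z^+$ with $T_k\in\Lambda_k$. Summing~\eqref{eq:box} over the $D$-subsets of $Z^+$ gives
\[
D!\;\E[C_{V,D}\mid T_S=t]\leq(|Z^+|F_l)^D+D!\,\delta(t),
\]
where $C_{V,D}=0$ if $V<D$. We have $D!\,C_{V,D}\geq(V-D+1)_+^D$, and the right side is convex in $V$. By Jensen's inequality and the subadditivity of $D$th roots,
\[
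\E[V\mid T_S=t]\leq|Z^+|F_l+D-1+(D!\,\delta(t))^{1/D}.
\]
The left side equals $\sum_{k\in Z^+}\bar p_{k,l}(t)$. Hence
\[
\sum_{k\in Z}(\bar p_{k,l}(t)-F_l)_+\leq D-1+(D!\,\delta(t))^{1/D}.
\]

This holds for each $l<L$. Applying Lemma~\ref{lem:maj} to the conditional distribution of each $T_k$, we get
\begin{align*}
&\sum_{k\in Z}H(T_k\mid T_S=t)\\
&\quad\geq|Z|\,H(\nu)-\gamma L\big(D-1+(D!\,\delta(t))^{1/D}\big).
\end{align*}
Now average over $t$. By concavity and~\eqref{eq:delta}, $\E[\delta(T_S)^{1/D}]=O(K\eta)$. Since $K\eta\geq1$, the lemma follows.
\end{proof}

\subsection{Proof of the Lower Bound}
Let $z_0=\lceil K\eta\rceil$, and start with $S=\emptyset$. As long as $Z=[K']\setminus S$ has more than $z_0$ elements, Lemma~\ref{lem:step} provides a $k\in Z$ with
\[
H(T_k\mid T_S)\geq H(\nu)-O(K\eta)/|Z|,
\]
and we add this $k$ to $S$. The labels are functions of $Q$, so the chain rule gives
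\begin{align*}
H(Q)&\geq(K'-z_0)H(\nu)-O(K\eta)\sum_{z=z_0+1}^{K}\frac1z\\
&\geq K\,H(\nu)-O(\log K)-O\big(K\eta\log(2/\eta)\big).
\end{align*}
The first line holds trivially if $K'\leq z_0$. Since $K\eta\geq1$, we also have
\[
\log K=\log(K\eta)+\log(1/\eta)\leq K\eta\log(2/\eta).
\]
By~\eqref{eq:HQ}, $U=N(H(Q)-\log N)$, and~\eqref{eq:conv} follows.

\section{Proof of Theorem~\ref{thm:3}}
For the lower bound, use $U_{\max}\geq U$ and apply Theorem~\ref{thm:2} with
\[
\eta=\max\{1/K,\,K^{-(\kappa-2)/(2D)}\}.
\]
Then $\eta^{2D}/K^2\geq K^{-\kappa}$ and $\eta\to0$.

For the upper bound, start from the scheme of Theorem~\ref{thm:1}. Let $\Gamma=\max_l\log(1/\nu_l)$ and $\Delta=\Gamma\sqrt{(\kappa+2)K\ln K/2}$. Call a query $v$ \emph{rare} if
\[
\sum_{k=1}^K\log\frac1{\nu_{v(k)}}>K\,H(\nu)+\Delta.
\]
Replace every rare query by one special query that requests the whole database. Each new query is a fixed function of the old one, so privacy is preserved. Each new answer lets the user compute the old one, so recoverability is preserved.

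A query that is not rare has probability at least $2^{-KH(\nu)-\Delta}$. Hence $|\cQ_n|\leq2^{KH(\nu)+\Delta}+1$, and $U_{\max}\leq NK\,H(\nu)+o(K)$.

By Hoeffding's inequality, a query is rare with probability at most $\exp(-2\Delta^2/(K\Gamma^2))=K^{-\kappa-2}$. The expected download is therefore at most $(N/L+NK^{-\kappa-1})B$ bits. The rate is at least $1-1/N-O(K^{-\kappa-1})$, which exceeds $1-1/N-K^{-\kappa}$ for large $K$.

\section{An Illustrative Example}
We use the parameters of the example in~\cite{WHS2025}, namely $K=4$, $D=2$, $L=2$, and $N=5$. The field is arbitrary and may be $\mathbb F_2$. Here
\[
(\nu_0,\nu_1,\nu_2)=\tfrac1{\sqrt5}\big(1,\ \sqrt3-1,\ \sqrt5-\sqrt3\big),
\]
and~\eqref{eq:P} gives $P_{1,2}=2-\sqrt3$ and $P_{2,2}=4-\sqrt{15}$.

Let $(a,b)$ be the two demand indices in random order, and let $c,d$ be the other two indices. The user draws $t_c,t_d\sim\nu$ and requests the following sums from the servers, in random order:
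\begin{align*}
Y_1&=X_{c,t_c}+X_{d,t_d},\\
Y_2&=Y_1+X_{a,1},\\
Y_3&=Y_1+X_{b,1}+X_{a,r_3},\\
Y_4&=Y_1+X_{a,2}+X_{b,r_4},\\
Y_5&=Y_1+X_{b,2}+X_{a,r_5}.
\end{align*}
The indices $r_3,r_4,r_5$ are independent, with the following distributions.
\begin{itemize}
\item $r_3=1$ with probability $4-2\sqrt3$, and otherwise $r_3=0$.
\item $r_4=0$ with probability $1/\sqrt3$, and otherwise $r_4=1$.
\item $r_5=2$ with probability $8-2\sqrt{15}$, and otherwise $r_5$ is drawn like $r_4$.
\end{itemize}
The user recovers $X_{a,1}$, $X_{b,1}$, $X_{a,2}$, and $X_{b,2}$, in this order, by subtraction.

To illustrate privacy, consider the two indices that a server sees at the demand positions. The pair $(0,0)$ arises only from $Y_1$ and has probability $1/5=\nu_0^2$. The pair $(1,1)$ arises only from $Y_3$ and has probability $(4-2\sqrt3)/5=\nu_1^2$. The pair $(1,0)$ arises from $Y_2$, or from $Y_3$ with $r_3=0$, in each case for one of the two orders of the demand. Its probability is
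\[
\tfrac1{10}\big(1+(2\sqrt3-3)\big)=\tfrac15(\sqrt3-1)=\nu_1\nu_0.
\]
The other pairs are checked in the same way.

A server stays silent with probability $\nu_0^4=1/25$. The rate is thus $4/(5\cdot24/25)=5/6$, which is the capacity. Each query has entropy $4H(\nu)\approx6.12$ bits, against about $8.09$ bits in the example of~\cite{WHS2025} over $\mathbb F_3$. We do not claim that $6.12$ is optimal for $K=4$.

For larger $K$, only $Y_1$ changes, by acquiring more terms. By Corollary~\ref{cor:1}, as $K\to\infty$, no five-server protocol that retrieves two messages at rate at least $4/5$ can improve on $H(\nu)\approx1.531$ bits per message and per server.

\begin{thebibliography}{99}

\bibitem{CGKS1995}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{SJ2017}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp. 4075--4088, 2017.

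\bibitem{BU2018}
K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, pp. 6842--6862, 2018.

\bibitem{WHS2022}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``Multi-message private information retrieval: A scalar linear solution,'' in \emph{Proc. 58th Allerton Conf.}, 2022, arXiv:2208.13237.

\bibitem{WHS2025}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A low-complexity scheme for multi-message private information retrieval,'' arXiv:2502.14054, 2025.

\bibitem{HWS2025}
A.~Heidarzadeh, N.~Wang, and A.~Sprintson, ``A linear programming approach to private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2501.12286.

\bibitem{H2026}
A.~Heidarzadeh, ``On the subpacketization level of the Banawan-Ulukus multi-message PIR scheme,'' arXiv:2602.09417, 2026.

\bibitem{IH2026}
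M.~Issa and A.~Heidarzadeh, ``Private structured-subset retrieval,'' arXiv:2605.05160, 2026.

\bibitem{TSC2019}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp. 7613--7627, 2019.

\bibitem{SJ2020}
H.~Sun and S.~A. Jafar, ``On the capacity of locally decodable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1812.05566.

\bibitem{FIKW2022}
I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters, ``On the download rate of homomorphic secret sharing,'' in \emph{Proc. ITCS}, 2022.

\bibitem{S1953}
C.~E. Shannon, ``The lattice theory of information,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~1, no.~1, pp. 105--107, 1953.

\bibitem{BNS2013}
N.~Buchbinder, J.~Naor, and R.~Schwartz, ``Simplex partitioning via exponential clocks and the multiway cut problem,'' in \emph{Proc. ACM STOC}, 2013.

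\bibitem{MPX2013}
G.~L. Miller, R.~Peng, and S.~C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. ACM SPAA}, 2013.

\bibitem{MT2007}
F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. IEEE FOCS}, 2007.

\end{thebibliography}

\end{document}
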